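\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Terminal-Law Universality\\ for Structured Neural SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured Neural SDEs are stacks of affine stochastic differential equations coupled through gates. Piatti, Iannucci and Cass proved that the terminal laws of their \emph{SLiSDE} model are dense in the $2$-Wasserstein space, by making a gated layer imitate a sigmoid network in a limit of fast mean reversion. We give a shorter proof of the full theorem. A diagonal layer with constant coefficients produces the processes $e^{B_t/k}-1$ exactly, where $B$ is a Brownian motion, and a classical Fourier argument shows that linear combinations of their terminal values approximate every square-integrable function of $B_T$. The proof also shows that one ungated layer is enough, and that only its width and its readout need depend on the target.
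\end{abstract}

\section{Introduction}
\label{sec:intro}

The prices of European options with a common maturity depend on the underlying process only through its law at that date. A model that is to be calibrated to such prices should therefore be able to approximate any terminal law. This is a real concern for models whose dynamics have been restricted to make simulation fast.

SLiSDE \citep{Piatti2026} is such a model. Each of its layers is affine in its own state, which permits simulation in parallel over time, and consecutive layers interact through nonlinear gates. The main theorem of \citet[Theorem~5.3]{Piatti2026} asserts that two layers can approximate, in the $2$-Wasserstein distance, any law on $\R^p$ with a finite second moment, whatever the square-integrable initial state.

Our proof starts from the observation that an equation which is affine in the state can be nonlinear in the noise. For a scalar Brownian motion $B$ and an integer $k\ge1$, It\^o's formula shows that
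\begin{equation}
    X^k_t=e^{B_t/k}-1
    \qquad\text{solves}\qquad
    \dd X^k_t=(1+X^k_t)\Bigl(\frac{\dd t}{2k^2}+\frac{\dd B_t}{k}\Bigr),
    \quad X^k_0=0 .
    \label{eq:feature}
\end{equation}
One diagonal layer runs any finite number of these equations side by side. Its readout can then approximate any step function of $B_T$, and step functions of $B_T$ realise all finitely supported laws.

\subsection*{Related work.}
To our knowledge the only earlier proof is that of \citet[Appendix~B.6]{Piatti2026}. It shows that a normalised coordinate of the first layer is atomless, represents a finitely supported law by a step function of that coordinate, and smooths the steps into sigmoids. It then feeds the sigmoids to the second layer through the offset gate and recovers their terminal values by sending a mean-reversion rate to infinity. We keep their reduction to step functions. All the other stages are replaced by Eq.~\ref{eq:feature} and one short lemma.

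Neither ingredient is new in itself. The totality of exponentials in a Gaussian $L^2$ space, and its proof by analytic continuation and Fourier uniqueness, are classical; see \citet[Lemma~4.3.2]{Oksendal2003} and \citet[Lemma~1.1.2]{Nualart2006}. Our Lemma~\ref{lem:total} is a one-dimensional variant, which we prove in full by the same method. The fact that diagonal linear controlled equations compute exponentials of the increments of their driver underlies the analysis of \citet{MucaCirone2024}. Fixing the dynamics and fitting only a readout is the principle of reservoir computing, for which \citet{Gonon2020} prove $L^p$ universality results with stochastic inputs.

Other universality theorems for linear equations concern functionals of the whole path. These include the $L^p$ density of linear functions of the signature \citep{Ceylan2025,Chevyrev2026}, the maximal expressivity of structured linear controlled equations \citep{Walker2025}, and the approximation of path laws for compactly supported inputs \citep{Berndt2026}. They rely on non-diagonal matrices, and we use none of them. To match a terminal law, functions of a single Gaussian variable are enough.

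\subsection*{Contributions.}
\begin{itemize}[leftmargin=1.2em,itemsep=0.2em,topsep=0.2em]
    \item \textbf{A short proof.} We prove the density theorem under its original hypotheses (Theorem~\ref{thm:density}). The model is solved in closed form, so the only approximations are of the target law and of one function of a real variable.
    \item \textbf{A smaller universal class.} The proof works at every depth, including depth one. The matrices are diagonal, and all drift and diffusion parameters are constants in $[0,1]$ that do not depend on the target.
\end{itemize}

\section{Mathematical Background}
\label{sec:background}

Fix $T>0$ and a filtered probability space $(\Omega,\F,\{\F_t\}_{t\le T},\Prob)$; Brownian motions are understood relative to this filtration. We write $\mathcal L(U)$ for the law of $U$ and $\mathcal P_2(\R^p)$ for the set of laws on $\R^p$ with a finite second moment. The distance $W_2$ between two such laws is the infimum of the $L^2$ distance over their couplings, so that
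\begin{equation}
    W_2\bigl(\mathcal L(U),\mathcal L(V)\bigr)\le\|U-V\|_{L^2}.
    \label{eq:coupling}
\end{equation}

Besides It\^o's formula and elementary properties of $L^2$, we use three textbook facts.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0.1em,topsep=0.2em]
    \item An affine It\^o equation with bounded progressively measurable coefficients and a square-integrable $\F_0$-measurable initial value has a unique continuous adapted solution, and this solution is square-integrable \citep[Ch.~1, \S6]{YongZhou1999}.
    \item An entire function whose zeros accumulate at a point of $\mathbb C$ vanishes identically \citep[Theorem~10.18]{Rudin1987}.
    \item A function in $L^1(\R)$ whose Fourier transform is zero vanishes almost everywhere \citep[Theorem~9.12]{Rudin1987}.
\end{enumerate}

\section{The SLiSDE Model}
\label{sec:model}

We recall the model class of \citet[Assumption~B.1]{Piatti2026}. The noise dimension $m\ge1$, the output dimension $p\ge1$ and the initial state $z_0\in L^2(\Omega,\F_0,\Prob;\R^{d_0})$ are given. An \emph{admissible configuration} $\theta$ specifies a depth $L\ge1$, a width $d\ge d_0$ and the weights below.

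\subsection{Structured linear layers}
Every layer starts from $(z_0,0,\dots,0)\in\R^d$. Before gating, layer $\ell$ has the dynamics
\begin{equation}
    \dd Z^{(\ell)}_t=\bigl(A_tZ^{(\ell)}_t+b_t\bigr)\dd t
    +\sum_{j=1}^m\bigl(C^j_tZ^{(\ell)}_t+d^j_t\bigr)\dd W^{(\ell),j}_t .
    \label{eq:layer}
\end{equation}
The $m$-dimensional Brownian motions $W^{(\ell)}$ may coincide, be independent or be correlated. Each layer has its own static weights $A,C^j\in\R^{d\times d}$ and $b,d^j\in\R^d$, the matrices being diagonal, block-diagonal or dense. A decoder adds smooth deterministic functions of time to these weights. When the decoder is zero, the coefficients are constant.

\subsection{Gates and readout}
For $\ell\ge2$, the gates read the vector
\[
    x_t=\Bigl[\gamma\odot Z^{(\ell-1)}_t\big/\sqrt{\varsigma+d^{-1}\|Z^{(\ell-1)}_t\|^2},\ \tau(t)\Bigr],
\]
where $\gamma\in\R^d$, $\varsigma>0$, $\odot$ is the entrywise product, and $\tau$ is a Lipschitz vector of time features that includes $t$. They return
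\[
    \alpha_t=\mathbf 1+\varepsilon\,\sigma(G_1(x_t))\odot\tanh(G_2(x_t)),
    \qquad
    o_t=\sigma(G_3(x_t))\odot G_4(x_t).
\]
Here $\sigma$ is the logistic function, $\varepsilon\in(0,1)$ is fixed and $G_1,\dots,G_4$ are arbitrary affine maps. In Eq.~\ref{eq:layer}, the diagonal of $A_t$ is multiplied entrywise by $\alpha_t$, and $o_t$ is added to $b_t$. Zero gate weights give $\alpha_t=\mathbf 1$ and $o_t=0$, and so leave the layer unchanged.

The output is $Y^\theta_t=\Pi_oZ^{(L)}_t$ with $\Pi_o\in\R^{p\times d}$. If an initial observation $y_0$ is prescribed, it is $Y^\theta_t=y_0+\Pi_o(Z^{(L)}_t-Z^{(L)}_0)$ instead.

Since $x_t$ is bounded, so are the gates. Fact~(i), applied to one layer after another, shows that every admissible configuration has a well-defined output with $\mathcal L(Y^\theta_T)\in\mathcal P_2(\R^p)$.

\section{Theoretical Results}
\label{sec:theory}

We now state the density theorem; its proof is in Appendix~\ref{app:proofs}. The same appendix treats the Euler--Maruyama implementation (Proposition~\ref{prop:euler}), which the original proof also covers.

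\paragraph{Standing assumptions.} We assume only what is stated in Section~\ref{sec:model}. In particular, the law of $z_0$ may be degenerate, and the matrix structure and the correlation of the drivers may be fixed in advance.

\begin{theorem}[Wasserstein density of terminal laws]
\label{thm:density}
Let $T>0$, $m,p\ge1$ and $z_0\in L^2(\Omega,\F_0,\Prob;\R^{d_0})$, and let $\mathfrak L_T$ be the set of laws $\mathcal L(Y_T^\theta)$ of the admissible configurations of all widths $d\ge d_0$. Then
\[
    \overline{\mathfrak L_T}^{\,W_2}=\mathcal P_2(\R^p).
\]
The equality still holds if the depth is fixed at any $L\ge1$, the coefficients are constant, the matrices are diagonal and the gate weights are zero.
\end{theorem}

The case $L=2$ is a stack of one ungated and one gated layer, so Theorem~\ref{thm:density} contains Theorem~5.3 of \citet{Piatti2026}, including its assertion about depth.

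\begin{remark}[Role of the multiplicative noise]
Our configuration uses the term $C^1Z\dd W^1$ of Eq.~\ref{eq:layer}, which belongs to the model class of the theorem. The original construction uses the gates instead, and so also applies to the variant of the model in which all $C^j$ are forced to vanish. That variant is not part of the theorem, and our argument does not address it. The two mechanisms cannot both be removed: with $C^j=0$, zero gate weights and a deterministic $z_0$, the output is Gaussian.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The universality of SLiSDE at a fixed date follows from the totality of exponentials of one Gaussian variable. A single diagonal layer already has this property, so density of terminal laws does not by itself distinguish gated models from ungated ones.

\paragraph{Future work.} The proof gives no bound on the width or on the size of the readout, and it says nothing about joint laws at several dates. These are the natural settings in which to look for a provable advantage of the gates.

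\appendix

\section{Theoretical Results: Auxiliary Result and Proofs}
\label{app:proofs}

Appendices~\ref{app:total} and~\ref{app:density} contain the whole proof of Theorem~\ref{thm:density}. Appendix~\ref{app:euler} is a complement that the theorem does not use.

\paragraph{Notation.} We write $B=W^{(L),1}$ for the first component of the driver of the last layer, and $\nu=\mathcal N(0,T)$ for the law of $B_T$.

\subsection{Totality of the exponentials}
\label{app:total}

\begin{lemma}[Totality]
\label{lem:total}
The functions $x\mapsto e^{x/k}-1$, $k=1,2,\dots$, span a dense subspace of $L^2(\nu)$.
\end{lemma}

\begin{proof}
Let $g\in L^2(\nu)$ be orthogonal to all of them. We must show that $g=0$. Set
\[
    F(\zeta)=\int_\R g(x)\,(e^{\zeta x}-1)\,\nu(\mathrm dx),
    \qquad \zeta\in\mathbb C .
\]
For $|\zeta|\le r$, the integrand and its $\zeta$-derivative are bounded by $2|g(x)|e^{(r+1)|x|}$, which is $\nu$-integrable by the Cauchy--Schwarz inequality. Hence $F$ is entire and may be differentiated under the integral. It vanishes at every $1/k$, so $F\equiv0$ by fact~(ii). In particular
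\[
    0=F'(\mathrm i\xi)=\int_\R e^{\mathrm i\xi x}\,x\,g(x)\,\nu(\mathrm dx),
    \qquad \xi\in\R .
\]
Since $\nu$ has a positive density, fact~(iii) gives $x\,g(x)=0$ almost everywhere, and so $g=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:density}}
\label{app:density}

\begin{proof}
We saw in Section~\ref{sec:model} that $\mathfrak L_T\subseteq\mathcal P_2(\R^p)$. Fix $L\ge1$, a target $\mu\in\mathcal P_2(\R^p)$ and a tolerance $\eta>0$. If no initial observation is prescribed, put $y_0=0$.

\medskip
\noindent
\emph{Step 1: an explicit configuration.}
For $n\ge1$, let $d=d_0+n$ and $a=(0,\dots,0,1,\frac12,\dots,\frac1n)\in\R^d$. In the last layer take
\[
    C^1=\diag(a),\qquad d^1=a,\qquad
    A=\tfrac12\diag(a\odot a),\qquad b=\tfrac12\,a\odot a .
\]
Set all other drift, diffusion, decoder and gate weights of the model to zero. Diagonal matrices belong to each of the three structures, so this choice is admissible. Coordinate $d_0+k$ of the last layer starts at zero and obeys the equation in Eq.~\ref{eq:feature}; by uniqueness it equals $e^{B_t/k}-1$. For any $v_1,\dots,v_n\in\R^p$, the readout with columns $0,\dots,0,v_1,\dots,v_n$ therefore gives
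\begin{equation}
    Y^\theta_T=y_0+\sum_{k=1}^n v_k\bigl(e^{B_T/k}-1\bigr).
    \label{eq:output}
\end{equation}

\medskip
\noindent
\emph{Step 2: choice of the readout.}
Approximating the identity map in $L^2(\mu;\R^p)$ by a simple function and using Eq.~\ref{eq:coupling}, we find a law $\mu'=\sum_{i=1}^M w_i\delta_{y_i}$ with $W_2(\mu',\mu)<\eta/2$. Cut $\R$ at Gaussian quantiles into intervals $I_1,\dots,I_M$ with $\nu(I_i)=w_i$, and let $H=y_i$ on $I_i$. Then $H(B_T)$ has law $\mu'$.

Lemma~\ref{lem:total}, applied to each coordinate of the bounded function $H-y_0$, provides $n$ and $v_1,\dots,v_n$ for which the output in Eq.~\ref{eq:output} satisfies $\|Y^\theta_T-H(B_T)\|_{L^2}<\eta/2$. (If a block size is prescribed, append vectors $v_k=0$ until it divides $d$.) By Eq.~\ref{eq:coupling},
\[
    W_2\bigl(\mathcal L(Y^\theta_T),\mu\bigr)
    \le\|Y^\theta_T-H(B_T)\|_{L^2}+W_2(\mu',\mu)<\eta .
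    \qedhere
\]
\end{proof}

\subsection{The discretised model}
\label{app:euler}

\begin{proposition}[Euler--Maruyama implementation]
\label{prop:euler}
Fix a configuration $\theta$ from Step~1, and let $Y^{\theta,\pi}_T$ be its Euler--Maruyama output on a grid $\pi=\{0=t_0<\dots<t_N=T\}$. Then $Y^{\theta,\pi}_T\to Y^\theta_T$ in $L^2$ as the mesh $|\pi|$ tends to zero. Consequently the terminal laws of the discretised model, with the grid allowed to vary, are also dense in $\mathcal P_2(\R^p)$.
\end{proposition}

\begin{proof}
Zero gate weights leave the discrete transitions unchanged, and the readout is a finite sum, so it is enough to treat one coordinate $X^k$ and its discretisation $\bar X^k$. Put $u_j=(t_{j+1}-t_j)/k^2$ and $\xi_j=(B_{t_{j+1}}-B_{t_j})/k\sim\mathcal N(0,u_j)$. Then $1+X^k_T=\prod_jP_j$ and $1+\bar X^k_T=\prod_jQ_j$, where $P_j=e^{\xi_j}$ and $Q_j=1+\frac12u_j+\xi_j$. Gaussian integration gives
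\[
    \E P_j^2=e^{2u_j},\qquad
    \E P_jQ_j=e^{u_j/2}\bigl(1+\tfrac32u_j\bigr),\qquad
    \E Q_j^2=1+2u_j+\tfrac14u_j^2 .
\]
The logarithm of each is $2u_j+O(u_j^2)$, while $\sum_ju_j=T/k^2$ and $\sum_ju_j^2\le T|\pi|$. By independence of the increments,
\[
    \E\bigl|X^k_T-\bar X^k_T\bigr|^2
    =\prod_j\E P_j^2-2\prod_j\E P_jQ_j+\prod_j\E Q_j^2 .
\]
All three products tend to $e^{2T/k^2}$, so the error tends to zero. Density follows from Eq.~\ref{eq:coupling} and Step~2.
\end{proof}

\end{document}
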